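# The Worst-Case Gaussian Efficiency of Least Absolute Deviation and Wasserstein Robust Regression Is of Order $1/\log d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much accuracy the absolute loss can cost in linear regression when the responses are clean and the predictors are arbitrary. With $d$ predictors and Gaussian noise of variance $\sigma^2$, the fitted values of least squares have total squared error $\sigma^2d$ in expectation, for every full-rank design. We prove that Least Absolute Deviation (LAD) regression has error $O(\sigma^2d\log d)$ for every design and every sample size, and we construct designs that attain this order. The logarithmic loss persists for whitened designs whose leverages are all below any prescribed constant. It also persists for the Wasserstein robust estimator of Chen and Paschalidis, for every transport norm, even if an oracle selects the radius. On the same designs, Huber's M-estimator stays within a dimension-free factor of least squares.

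## 1 Introduction

Suppose that we observe
$$y_i=x_i'\beta^*+\sigma\xi_i,\qquad i=1,\dots,N,$$
with predictors $x_i\in\mathbb R^d$, and wish to estimate $\beta^*$. Chen and Paschalidis (2017) minimize the worst expected absolute residual over a Wasserstein ball of radius $\epsilon$ around the empirical distribution. This leads them to
$$\hat\beta_\epsilon\in\arg\min_{\beta\in\mathcal B}\ \frac1N\sum_{i=1}^N|y_i-x_i'\beta|+\epsilon\|(-\beta,1)\|_*,\tag{1}$$
where $\|\cdot\|_*$ is dual to the transport norm and $\mathcal B$ is the feasible set. The case $\epsilon=0$, $\mathcal B=\mathbb R^d$ is *Least Absolute Deviation (LAD)* regression.

They argue from their error bounds that the absolute loss estimates $\beta^*$ more accurately than the squared loss. In two of their experiments only the predictors are abnormal, and every response follows the Gaussian model. There, several absolute-loss methods fall behind their squared-loss counterparts. We ask how large this gap can be, and whether the penalty in (1) removes it.

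The classical answer is that LAD has efficiency $2/\pi$ relative to *Ordinary Least Squares (OLS)* (Bassett and Koenker, 1978; Pollard, 1991). This concerns fixed $d$ and vanishing leverages. High-dimensional results also restrict the design. El Karoui et al. (2013) consider random predictors. Lei, Bickel and El Karoui (2018) treat smooth losses on regular fixed designs. For the Huber loss, d'Orsi, Novikov and Steurer (2021) obtain the optimal rate when the column space is well spread.

For unrestricted designs, the closest work we know is that of Madrid Padilla and Chatterjee (2022). They bound the error $u$ of quantile regression under very weak noise assumptions, but in the truncated loss $\sum_i\min\{u_i^2,|u_i|\}$. A bound of order $d$ in that loss gives only $O(d^2)$ for the squared error. Chen, Podimata, Procaccia and Shah (2018) compare the residual sums of squares of LAD and OLS on arbitrary data, and lose a factor $N$. To our knowledge, neither a nearly linear upper bound nor a superlinear lower bound in $d$ was known for the squared error.

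We prove three things.

1. LAD has expected squared error at most $C\sigma^2d\log(2d)$, with no condition on the design or on $N$.
2. An explicit design matches this bound. Small constant leverage does not remove the logarithm, whereas the Huber loss removes it on these designs.
3. For any transport norm, there are such designs on which (1) suffers the same loss at all radii simultaneously.

Section 2 states the problem and the main theorem. Section 3 gives the upper bounds, Section 4 gives the construction, and Section 5 concludes. All proofs are in Appendix A.

**Notational conventions.** A prime denotes transposition, $e_i$ is a coordinate vector, and $\Phi$ is the standard normal distribution function. Logarithms are natural, and $\mathrm{Ent}$ is Shannon entropy. The letters $c,C$ denote positive absolute constants that may change between occurrences. Minimizers are selected measurably, but otherwise arbitrarily.

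## 2 Problem Statement and Main Result

**Assumption 1.** The design $X\in\mathbb R^{N\times d}$, with rows $x_i'$, is deterministic and has rank $d$. The noise is $\xi\sim\mathcal N(0,I_N)$.

Let $V$ be the column space of $X$ and $P$ the orthogonal projection onto $V$. The *leverage* of observation $i$ is $P_{ii}$. We measure an estimator by $\mathbb E\|u\|_2^2$, where
$$u=X(\hat\beta-\beta^*)/\sigma\in V.$$
If $X'X=NI$, then $\|\hat\beta-\beta^*\|_2^2=\sigma^2\|u\|_2^2/N$. For OLS, $u=P\xi$ and $\mathbb E\|u\|_2^2=d$. For LAD, $u$ attains the minimum in
$$f(\xi)=\min_{u\in V}\|\xi-u\|_1=\max_{z\in\mathcal Z}z'\xi,\qquad \mathcal Z=\{z\in V^\perp:\|z\|_\infty\le1\}.\tag{2}$$

Section 3.2 of Chen and Paschalidis (2017) does not settle the comparison between the two losses. Their $\ell_1$ and $\ell_2$ bounds differ by a factor $\sqrt N$ when the residual budget $\gamma_N$ is held fixed. But feasibility of $\beta^*$ requires a budget of order $\sigma N$ in the first case and $\sigma\sqrt N$ in the second, which cancels that factor.

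Nor can the losses be compared one fitted value at a time. Take $N=d+1$ and $V=(2,1,\dots,1)^\perp$. LAD puts the whole residual on the first observation, so $u_1=-\frac12\sum_{i\ge2}\xi_i$ has variance $d/4$. Under OLS its variance is at most one. Our main result says that the loss in total error is only logarithmic.

**Theorem 2.1.** *Under Assumption 1, for all $d\ge1$ and $N\ge2d$, the LAD estimator satisfies*
$$c\,\sigma^2d\log(2d)\ \le\ \sup_X\ \mathbb E\|X(\hat\beta-\beta^*)\|_2^2\ \le\ C\sigma^2d\log(2d).$$

## 3 Performance Guarantees

Throughout this section, $V$ is an arbitrary $d$-dimensional subspace of $\mathbb R^N$.

### 3.1 Error in a Truncated Loss

Define
$$h(t)=\mathbb E|\xi_1-t|-\mathbb E|\xi_1|=\int_0^{|t|}(2\Phi(s)-1)\,ds,\qquad H(u)=\sum_ih(u_i).$$
The function $h(t)$ is within constant factors of $\min\{t^2,|t|\}$. The following preliminary bound is of the type studied by Madrid Padilla and Chatterjee (2022). Its proof is a convexity argument in the manner of Pollard (1991).

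**Lemma 3.1.** *If $u=u(\xi)\in V$ satisfies $\|\xi-u\|_1\le\|\xi\|_1$, then*
$$\mathbb EH(u)^4\le Cd^4,\qquad \mathbb E\|u\|_2^4\le Cd^4,\qquad \mathbb E\sum_i|\xi_i|\mathbf 1\{|\xi_i|\le8|u_i|\}\le Cd.$$

### 3.2 Discrepancy between Fitted and True Values

To pass to squared error, we must count the large residuals. If $r=\xi-u$ is the LAD residual vector, every $z\in\mathcal Z$ has duality gap
$$f(\xi)-z'\xi=\sum_i(|r_i|-z_ir_i).\tag{3}$$
So $z$ pays for each large residual whose sign it fails to predict. We will construct a nearly optimal $z$ that is *independent* of the locations and signs of the large residuals. It follows that there are few of them.

The vector $z$ comes from a smoothed problem. For $s\ge0$, let
$$\rho_s(r)=\max_{|z|\le1}\{zr+s(1-z^2)/2\}.$$
This is the loss of Huber (1964), normalized to equal $|r|$ for $|r|\ge s$ and $r^2/(2s)+s/2$ otherwise. We let its width depend on the noise. For an even function $\omega\ge0$, set
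$$f_\omega(\xi)=\min_{u\in V}\sum_i\rho_{\omega(\xi_i)}(\xi_i-u_i)=\max_{z\in\mathcal Z}\Big\{z'\xi+\tfrac12\sum_i\omega(\xi_i)(1-z_i^2)\Big\}.\tag{4}$$
If all the widths are positive, the maximizer $z_\omega(\xi)$ is unique, and it is odd in $\xi$. Its coordinates are the derivatives of the losses at any optimal residual vector. The second expression shows that $F(\omega)=\mathbb E[f_\omega(\xi)-f(\xi)]$ is nonnegative and convex in $\omega$.

A width that vanishes at the origin makes the cost of smoothing independent of $N$.

**Lemma 3.2.** *If $0\le\omega(x)\le\min\{a,\kappa|x|\}$ with $a\le\kappa\le1/2$, then $F(\omega)\le Cd(a+\kappa^2)$.*

We use the following widths and the corresponding expected duality gaps:
$$\omega_\lambda(x)=\min\{\lambda,\ \lambda|x|^{1/2},\ \lambda^{3/4}|x|\},\qquad T(\lambda)=\mathbb E[f(\xi)-z_{\omega_\lambda}(\xi)'\xi]\ge0.$$
Each scale $\lambda$ will control residuals of size about $(\log d)/\lambda$. All scales share a single budget, which is why the final bound has only one logarithm.

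**Corollary 3.3.** $\ \sum_{j\ge6}2^j\,T(2^{-j})\le Cd$.

The next lemma bounds the cost of making the dual vector independent of a given statistic. It uses the coupling method of Marton (1986) and Talagrand (1996).

**Lemma 3.4.** *There is an absolute constant $C_1\ge1$ with the following property. Let $S$ be a function of $\xi$ with finitely many values, and let $0<\lambda\le1/64$. Then there is a random vector $z\in\mathcal Z$, independent of $S$, with $\mathbb Ez=0$ and*
$$\mathbb E[f(\xi)-z'\xi]\le T(\lambda)+C_1\frac{\mathrm{Ent}(S)}{\lambda}+C\lambda^{5/4}d.$$

Combining these results with (3) gives the upper bound.

**Theorem 3.5.** *Under Assumption 1, for every $N\ge d$ and every design, LAD satisfies $\mathbb E\|u\|_2^2\le Cd\log(2d)$.*

### 3.3 Comparison with M-Estimation

When the loss is already smooth, a single scale suffices.

**Theorem 3.6.** *Under Assumption 1, the Huber estimator with threshold $\alpha\sigma$, $\alpha>0$, satisfies $\mathbb E\|u\|_2^2\le C(\alpha+1/\alpha)^2N$ for every design.*

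For fixed $\alpha$ and bounded $N/d$, the Huber estimator is therefore within a constant factor of OLS. We now show that LAD is not.

## 4 Designs That Attain the Bound

### 4.1 The Unpenalized Estimator

The design consists of many copies of one block, which we describe through the linear constraints on its fitted values. Fix an odd integer $k$ and a large integer $n$. Put
$$\gamma=\frac1{10n},\qquad \eta=\frac1{3\cdot41^2n},\qquad \pi(v)=\|v\|_1+\eta\|v\|_2^2+1,\qquad w(v)=\pi(v)-n.$$
Among the disjoint boxes $\prod_{i=1}^n[p_i,p_i+1-\gamma]$, $p\in\mathbb Z^n$, let $\mathcal Q$ be the family of those contained in
$$\{v\in\mathbb R^n:\ \|v\|_1\ge4n,\ \|v\|_2\le41\sqrt n\}.$$
On these boxes, $3n+1\le w(v)\le42n$.

Let $A$ be the matrix with rows indexed by $\{0,1,\dots,n\}\cup\mathcal Q$ and the following columns:

- **(a)** $b$ copies of $e_i/2$ for each $i=0,\dots,n$, where $b=e^{O(n)}$ is fixed in the proof;
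- **(b)** $\big(e_0+\sum_{i=1}^nv_ie_i+ne_Q\big)/w(v)$ for each $Q\in\mathcal Q$ and each vertex $v$ of $Q$;
- **(c)** $e_Q$ for each $Q\in\mathcal Q$.

Let $N_0$ be the number of columns, and attach a group of $k$ observations to each column. For $t\in\ker A$, give the observations of column $j$ the fitted value $t_j$ if the column has type (a), and $t_j/k$ otherwise. These fitted vectors form a subspace $V_0\subset\mathbb R^{kN_0}$.

The columns of type (a) pool the noise into $n+1$ sums of size about $\sqrt{b/k}$. The cheapest way to absorb these sums uses the vertices of a single box $Q$. The quadratic term in $\pi$ singles out that box, as in the paraboloid lifting of Edelsbrunner and Seidel (1986). Every vertex of $Q$ must be offset by the same column $e_Q$. That one column therefore carries a constant fraction of the entire cost, which is of order $n\sqrt{b/k}$.

**Lemma 4.1.** *Let $n$ be sufficiently large in terms of $k$. Then $b$ can be chosen so that $N_0\le e^{Cn}$, $\dim V_0\ge N_0/2$, and the following holds with probability at least $1/200$. Every $u\in V_0$ with $\|\xi-u\|_1\le1+\min_{\tilde u\in V_0}\|\xi-\tilde u\|_1$ satisfies*
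$$\|u\|_2^2\ge c\,nN_0/k^2.$$

Independent blocks turn this into a statement of high probability.

**Theorem 4.2.** *Let $k$ be odd, let $d$ be sufficiently large in terms of $k$, and let $N\ge2kd$. There is a design with $X'X=NI$ and all leverages at most $1/k$ such that, for every $\beta^*$ and $\sigma$, with probability at least $1-e^{-c\sqrt d}$, every LAD estimator satisfies*
$$\|\hat\beta-\beta^*\|_2^2\ge\frac{c}{k^2}\cdot\frac{\sigma^2d\log d}{N}.\tag{5}$$

For $N=2kd$, every row satisfies $\|x_i\|_2^2\le2d$, which is twice the average. Screening the predictors by their norms would thus reveal nothing unusually large.

### 4.2 Arbitrary Transport Norms and Radii

A rotation of the same design defeats the penalty in (1).

**Theorem 4.3.** *Let $k,d,N$ be as in Theorem 4.2. Fix any norm on $\mathbb R^{d+1}$ and any feasible set $\mathcal B$. For Lebesgue-almost every $\beta^*$ in the interior of $\mathcal B$, there are $\sigma_0>0$ and a design with $X'X=NI$ and leverages at most $1/k$ for which the following holds. If $0<\sigma\le\sigma_0$, then with probability at least $1-2e^{-c\sqrt d}$, inequality (5) holds simultaneously for all $\epsilon\ge0$ and all minimizers of (1).*

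Take $k=1$ and $\mathcal B=\mathbb R^d$. Since $\epsilon=0$ is allowed, Theorems 3.5 and 4.3 show that, for large $d$, the best rule for selecting the radius has worst-case risk $\mathbb E\|u\|_2^2$ of order $d\log d$. This holds for every norm, even if the rule knows both the data and $\beta^*$.

## 5 Conclusions

Under Gaussian noise, the worst-case efficiency of the absolute loss relative to the squared loss is of exact order $1/\log d$. No analysis of (1) that applies to all designs can give the least squares rate, and a single logarithm is all that is lost at radius zero.

The lower bound concerns fixed designs chosen after the transport norm. It does not cover norms adapted to the design, or independent predictors with a dimension-free sub-Gaussian constant. Its constants are not optimized, and it identifies the order of the worst case rather than the size of the effect in small experiments.

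## Appendix A: Omitted Proofs

### A.1 Proof of Theorem 2.1

The upper bound is Theorem 3.5. For large $d$, the lower bound follows from Theorem 4.2 with $k=1$. For bounded $d$, take $V=\mathrm{span}(e_1,\dots,e_d)$, for which $\mathbb E\|u\|_2^2=d$. ∎

### A.2 Proof of Lemma 3.1

The function $\Lambda(v)=\|\xi-v\|_1-\|\xi\|_1$ is convex and has mean $H(v)$. Its $i$-th summand is bounded by $|v_i|$ and is $2$-Lipschitz in $\xi_i$. By Hoeffding's lemma and Gaussian concentration, the centered summand is sub-Gaussian with variance proxy $\min\{v_i^2,4\}\le Ch(v_i)$. Hence, for fixed $v$,
$$\mathbb P(|\Lambda(v)-H(v)|>s)\le2e^{-cs^2/H(v)}.$$

For $R>0$, let $\mathcal K=\{v\in V:H(v)\le R\}$, a symmetric convex body in $V$. In the norm with unit ball $\mathcal K$, take a $\frac12$-net $\mathcal N_1$ of $\mathcal K$ and a $\vartheta$-net $\mathcal N_2$ of $\partial\mathcal K$, where $\vartheta=1/4000$. Both can be chosen with at most $C^d$ points, and $\mathcal K\subset2\,\mathrm{conv}\,\mathcal N_1$.

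The derivative of $h$ is concave on $[0,\infty)$, so $h(at)\le a^2h(t)$ for $a\ge1$. Thus $H\le1024R$ on $32\mathcal N_1$. With probability at least $1-C^de^{-cR}$, we have $\Lambda\le1025R$ on $32\mathcal N_1$ and $\Lambda\ge R/2$ on $\mathcal N_2$. We work on this event. By convexity, $\Lambda\le1025R$ on $16\mathcal K$.

For $v\in\partial\mathcal K$, some point of $\mathcal N_2$ equals $(1-\vartheta)v+\vartheta\tilde v$ with $\tilde v\in2\mathcal K$. Therefore $R/2\le(1-\vartheta)\Lambda(v)+1025\vartheta R$, and $\Lambda(v)>0$. Since $\Lambda(0)=0$, convexity gives $\Lambda>0$ on $V\setminus\mathcal K$. It follows that $H(u)\le R$, and that
$$\sum_i|\xi_i|\mathbf 1\{|\xi_i|\le8|u_i|\}\le\sum_i(16|u_i|-|\xi_i|)_+=\frac{\Lambda(16u)+\Lambda(-16u)}2\le1025R.$$
Integrating over $R$ proves the first and third bounds. The second follows from $\|u\|_2^2\le C(H(u)+H(u)^2)$. ∎

### A.3 Proof of Lemma 3.2

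Let $u$ be the lexicographically smallest minimizer in (2), and let $r=\xi-u$. Substituting $u$ into (4) gives
$$f_\omega(\xi)-f(\xi)\le\sum_i\omega(\xi_i)\mathbf 1\{|r_i|<\omega(\xi_i)\}.$$
Almost surely, no vector in $V$ agrees with $\xi$ in $d+1$ coordinates. The terms with $r_i=0$ therefore contribute at most $ad$.

Fix $i$ and condition on $(\xi_j)_{j\ne i}$. If $r_i>0$, then near $u$ the LAD objective equals $\xi_i+G(v)$, where
$$G(v)=\sum_{j\ne i}|\xi_j-v_j|-v_i.$$
So $u$ is a local minimizer of $G$ on $V$, and is lexicographically smallest among nearby minimizers. By convexity, it is the lexicographically smallest global minimizer of $G$. Since $G$ does not involve $\xi_i$, there is a number $m$, independent of $\xi_i$, such that $u_i=m$ whenever $r_i>0$. If $r_i>0$ never occurs, set $m=0$.

If $0<r_i<\omega(\xi_i)$, then $|\xi_i-m|<|\xi_i|/2$. Hence $|\xi_i|\le2|m|$ and $\omega(\xi_i)\le2\kappa\min\{1,|m|\}$. This bounds both the size of the term and the length of the interval containing $\xi_i$. The conditional expected contribution is thus at most $4\kappa^2\min\{1,m^2\}$.

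Whenever $\xi_i>1$, either $u_i=m$ or $u_i\ge\xi_i>1$. Consequently,
$$\min\{1,m^2\}\le C\,\mathbb E\big[\min\{1,u_i^2\}\mid(\xi_j)_{j\ne i}\big].$$
Negative residuals are treated in the same way. Summing over $i$ gives $F(\omega)\le ad+C\kappa^2\mathbb EH(u)$, and Lemma 3.1 completes the proof. ∎

### A.4 Proof of Corollary 3.3

Let $\lambda\le1/64$ and $z=z_{\omega_\lambda}(\xi)$. With $W=\frac12\mathbb E\sum_i\omega_\lambda(\xi_i)(1-z_i^2)$, we have $F(\omega_\lambda)=W-T(\lambda)$. Using the same $z$ in (4) for the width $2\omega_\lambda$ gives $F(2\omega_\lambda)\ge2W-T(\lambda)$. Hence
$$T(\lambda)\le F(2\omega_\lambda)-2F(\omega_\lambda).$$

The function $\tilde\omega=2\omega_\lambda-\omega_{2\lambda}$ is nonnegative and vanishes for $|x|\ge\sqrt{2\lambda}$. Thus $\tilde\omega(x)\le\min\{3\lambda^{5/4},2\lambda^{3/4}|x|\}$. With $\theta=\lambda^{1/4}$,
$$\omega_{2\lambda}(x)+\tilde\omega(x)/\theta\le\min\{5\lambda,4\lambda^{1/2}|x|\}.$$
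Convexity of $F$ and Lemma 3.2 now give
$$F(2\omega_\lambda)\le(1-\theta)F(\omega_{2\lambda})+\theta F(\omega_{2\lambda}+\tilde\omega/\theta)\le F(\omega_{2\lambda})+C\lambda^{5/4}d.$$
Writing $a_j=2^jF(\omega_{2^{-j}})\ge0$, we obtain
$$2^jT(2^{-j})\le2a_{j-1}-2a_j+C2^{-j/4}d.$$
The sum telescopes, and $a_5\le Cd$ by Lemma 3.2. ∎

### A.5 Proof of Lemma 3.4

We use two standard facts about a law on $\mathbb R$ with relative entropy $K$ with respect to $\mathcal N(0,1)$. Its monotone coupling with $\mathcal N(0,1)$ has mean squared displacement at most $2K$ (Talagrand, 1996). Its distribution function differs from $\Phi$ by at most $\sqrt{K/2}$ (Pinsker's inequality).

*Step 1: the coupling.* Let $\mathcal F_i$ be generated by $(S,\xi_1,\dots,\xi_{i-1})$. The conditional law of $\xi_i$ given $\mathcal F_i$ is almost surely absolutely continuous. Let $G_i$ be its distribution function and $K_i$ its relative entropy with respect to $\mathcal N(0,1)$. The chain rule gives
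$$\sum_i\mathbb EK_i=\mathrm{Ent}(S).$$
Set $g_i=\Phi^{-1}(G_i(\xi_i))$ and $\delta_i=\xi_i-g_i$. Given $\mathcal F_i$, the variable $g_i$ is standard normal. Hence $g\sim\mathcal N(0,I_N)$, and $g$ is independent of $S$. The two facts give
$$\mathbb E[\delta_i^2\mid\mathcal F_i]\le2K_i,\qquad|\Phi(\xi_i)-\Phi(g_i)|\le\sqrt{K_i/2}.\tag{6}$$
If $K_i\le1/50$ and $|g_i|\le1$, the second inequality implies $|\xi_i|\le2$, and then $|\delta_i|\le14\sqrt{K_i}$.

*Step 2: the dual vector.* Write $\omega=\omega_\lambda$ and $\kappa=\lambda^{3/4}$. Let $u$ and $z$ be a minimizer and the maximizer in (4) for the data $g$. Then $z$ is independent of $S$, and $\mathbb Ez=0$ by oddness. Define
$$\Delta_i=\rho_{\omega(\xi_i)}(\xi_i-u_i)-\rho_{\omega(g_i)}(g_i-u_i)-z_i\delta_i.$$
Using $u$ as a candidate for the data $\xi$ gives
$$f_\omega(\xi)\le f_\omega(g)+z'(\xi-g)+\sum_i\Delta_i.$$
Since $\xi$ and $g$ have the same law,
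$$\mathbb E[f(\xi)-z'\xi]=T(\lambda)+\mathbb E\,z'(g-\xi)\le T(\lambda)+\sum_i\mathbb E\Delta_i.\tag{7}$$

*Step 3: one coordinate.* Let $\chi_i=\mathbf 1\{|g_i|\le8|u_i|\}$. We claim that
$$\mathbb E\Delta_i\le C\,\mathbb EK_i/\lambda+2\lambda^{5/4}\,\mathbb E|g_i|\chi_i.\tag{8}$$
We drop the index $i$ and condition on $\mathcal F_i$.

The function $\omega$ is $\kappa$-Lipschitz. The loss $\rho_s(r)$ is $\frac12$-Lipschitz in $s$. In $r$, it is $1$-Lipschitz and has a $(1/s)$-Lipschitz derivative. Therefore
$$\Delta\le\kappa|\delta|+\min\Big\{2|\delta|,\frac{\delta^2}{2\omega(g)}\Big\}\le3|\delta|.\tag{9}$$
Moreover,
$$\Delta=0\quad\text{if }|g|>8\max\{|u|,|\delta|\},\tag{10}$$
because both residuals then have the sign of $g$ and exceed their respective widths in absolute value.

If $K>1/50$, then (6) and (9) bound the conditional mean of $\Delta$ by $3\sqrt{2K}\le30K$. Suppose that $K\le1/50$, and put $D=14\sqrt K$.

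For $|g|>1$ we have $\omega(g)=\lambda$. If $\chi=0$ and $\Delta\ne0$, then (10) forces $|\delta|>1/8$, so $\Delta\le24\delta^2$. If $\chi=1$, then (9) gives $\Delta\le\delta^2/\lambda+\lambda\kappa^2/2$. In both cases,
$$\Delta\le\delta^2/\lambda+\lambda^{5/4}|g|\chi,$$
and the first term has conditional mean at most $2K/\lambda$.

For $|g|\le1$ we have $|\delta|\le D$ and $1/\omega(g)\le1/(\lambda\sqrt{|g|})+1/(\kappa|g|)$. Thus
$$\Delta\le\frac{D^2}{\lambda\sqrt{|g|}}+J(g)\mathbf 1\{\Delta\ne0\},\qquad J(g)=\kappa D+\min\Big\{2D,\frac{D^2}{2\kappa|g|}\Big\}.$$
The first term has integral $4D^2/\lambda$ over $[-1,1]$. For the second term there are two ranges.

- If $|g|>D/\lambda$, then $\Delta\ne0$ forces $\chi=1$ by (10). Also $J(g)\le(\kappa\lambda+\lambda^2/\kappa)|g|\le2\lambda^{5/4}|g|$.
- If $|g|\le D/\lambda$, we bound the minimum by the geometric mean, so that $J(g)\le\kappa D+\sqrt{D^3/(\kappa|g|)}$. The integral over this range is at most $2\kappa D^2/\lambda+4D^2/\sqrt{\kappa\lambda}\le6D^2/\lambda$.

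The conditional density of $g$ is less than one, so (8) follows.

*Step 4: summation.* We have $\|g-u\|_1\le f_\omega(g)\le\sum_i\rho_{\omega(g_i)}(g_i)=\|g\|_1$. Lemma 3.1 therefore gives $\mathbb E\sum_i|g_i|\chi_i\le Cd$. Summing (8) and substituting into (7) proves the lemma. ∎

### A.6 Proof of Theorem 3.5

Let $r=\xi-u$ and $\mathcal I=\{i:P_{ii}\ge d^{-2}\}$. The leverages sum to $d$, so $|\mathcal I|\le d^3$. For $i\notin\mathcal I$ we have $|u_i|\le\sqrt{P_{ii}}\,\|u\|_2\le\|u\|_2/d$. By Lemma 3.1,
$$\mathbb E\sum_{i\notin\mathcal I}u_i^2\le C\,\mathbb E\big[H(u)(1+\|u\|_2/d)\big]\le Cd.$$

For $\tau>0$, define
$$S_i=\mathrm{sign}(r_i)\mathbf 1\{i\in\mathcal I,\ |r_i|>\tau\},\qquad q_i=\mathbb P(S_i\ne0),\qquad n_\tau=\sum_iq_i.$$
For $L>0$ we have $q\log(2e/q)\le Lq+2e^{-L}$. Subadditivity of entropy gives
$$\mathrm{Ent}(S)\le\sum_{i\in\mathcal I}q_i\log(2e/q_i)\le Ln_\tau+2|\mathcal I|e^{-L}.\tag{11}$$

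Take $z$ from Lemma 3.4. By (3), its duality gap is at least $\tau\sum_i(|S_i|-z_iS_i)$. Since $\mathbb Ez_iS_i=0$,
$$\tau n_\tau\le T(\lambda)+\frac{C_1}{\lambda}\big(Ln_\tau+2d^3e^{-L}\big)+C\lambda^{5/4}d.$$
Choose $L=7\log(2d)$, $\lambda=2^{-j}$ and $\tau=\tau_j=2C_1L2^j$, where $j\ge6$. The term containing $n_\tau$ on the right is then half of the left side. Rearranging and multiplying by $\tau_j$ gives
$$\tau_j^2n_{\tau_j}\le CL\big(2^jT(2^{-j})+2^{-j/4}d\big)+2\tau_j^2d^{-4}.$$
Sum over those $j\ge6$ with $\tau_j\le d^2$. By Corollary 3.3,
$$\mathbb E\sum_{i\in\mathcal I}r_i^2\mathbf 1\{\tau_6<|r_i|\le d^2\}\le4\sum_j\tau_j^2n_{\tau_j}\le CLd.$$
The residuals in $\mathcal I$ that exceed $d^2$ in absolute value contribute at most
$$d^{-4}\,\mathbb E\sum_{i\in\mathcal I}r_i^4\le8d^{-4}\big(\mathbb E\|u\|_2^4+3d^3\big)\le C.$$

Finally, if $|u_i|>2\tau_6$, then $|\xi_i|$ or $|r_i|$ is at least $|u_i|/2$. Hence, for every $i$,
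$$u_i^2\le C\tau_6h(u_i)+4\xi_i^2\mathbf 1\{|\xi_i|>\tau_6\}+4r_i^2\mathbf 1\{|r_i|>\tau_6\}.$$
Summed over $\mathcal I$, the three terms have expectations at most $CLd$, $C$ and $CLd$, respectively. ∎

### A.7 Proof of Theorem 3.6

Use (4) with the constant width $\alpha$, and let $r=\xi-u$ be the Huber residual vector. For $\tau>\alpha$, define $S$ and $n_\tau$ as in A.6, with $\mathcal I=\{1,\dots,N\}$. Construct $g$ as in Step 1 of A.5, and put $z=z_\alpha(g)$.

The maximand in (4) is $\alpha$-strongly concave, so $\nabla f_\alpha=z_\alpha$ is $(1/\alpha)$-Lipschitz. Therefore
$$\sum_i\Big[\rho_\alpha(r_i)-z_ir_i-\frac\alpha2(1-z_i^2)\Big]=f_\alpha(\xi)-f_\alpha(g)-z'(\xi-g)\le\frac{\|\xi-g\|_2^2}{2\alpha}.$$
Each summand is nonnegative, and is at least $(\tau-\alpha)(1-z_iS_i)$ when $S_i\ne0$. By (6) and (11),
$$(\tau-\alpha)n_\tau\le(Ln_\tau+2Ne^{-L})/\alpha.$$
For $L\ge1$ and $\tau=\alpha+2L/\alpha$, this gives $n_\tau\le2Ne^{-L}$. Hence
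$$\mathbb E\|r\|_2^2=\int_0^\infty2\tau n_\tau\,d\tau\le C(\alpha+1/\alpha)^2N.$$
The claim follows from $u=\xi-r$. ∎

### A.8 Proof of Lemma 4.1

*Step 1: sizes.* A ball of radius $41\sqrt n$ contains at most $C^n$ lattice points, by comparison of volumes. The number of columns of types (b) and (c) is therefore $M=(2^n+1)|\mathcal Q|\le C^n$. Set
$$\theta=\frac{\eta\gamma}{42n},\qquad b=\big\lceil k(1360\,kM/\theta)^2\big\rceil.$$
Then $N_0=(n+1)b+M\le3nb\le e^{Cn}$ for large $n$. The matrix $A$ has at most $n+1+M\le N_0/2$ rows, so $\dim V_0\ge N_0/2$.

*Step 2: a good event.* For a column $j$ of type (a), let $\mu_j$ be the median of its $k$ noise variables. For the other columns, let $\mu_j=0$. The median of $k$ standard Gaussian variables has a symmetric log-concave density. Its variance $\nu$ is at least $1/k$, because the median minus the sample mean is independent of the sample mean. We have
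$$A\mu=\tfrac12\sqrt{b\nu}\,(g_0,g,0),\qquad g=(g_1,\dots,g_n),$$
where $g_0,\dots,g_n$ are independent standardized sums of $b$ medians. They are log-concave with variance one, so their densities are unimodal and bounded by one. They converge in law to $\mathcal N(0,1)$ as $n\to\infty$.

Put $x=g/g_0$. Let $E$ be the sum of the absolute noise values attached to columns of types (b) and (c). Consider the event that
$$\tfrac1{20}\le g_0\le\tfrac1{10},\qquad\|g\|_1\ge n/2,\qquad\|g\|_2\le2\sqrt n,\qquad E\le8kM,$$
and that no $x_i$ lies in $\mathbb Z+(1-\gamma,1)$.

The first condition has probability at least $0.019$ for large $n$. Given such a $g_0$, the next three fail with probabilities at most $o(1)$, $1/4$ and $1/10$, by the inequalities of Chebyshev and Markov. By unimodality, each $x_i$ lies in $\mathbb Z+(1-\gamma,1)$ with probability at most $2\gamma$, so the last condition fails with probability at most $1/5$. The event thus has probability at least $1/200$.

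On this event, $\|x\|_1\ge5n$ and $\|x\|_2\le40\sqrt n$, so $x$ belongs to a box $Q^*\in\mathcal Q$. Also
$$A\mu=s(1,x,0),\qquad s=\tfrac12\sqrt{b\nu}\,g_0\ge\frac{\sqrt{b/k}}{40}\ge\frac{34kM}{\theta}.$$

*Step 3: a competitor.* Parametrize $u\in V_0$ by $r=\mu-t$, so that the constraint is $Ar=s(1,x,0)$. Let $\mathcal L_0$ be the total absolute deviation of the type (a) groups from their medians. Since $k$ is odd, moving the fit of such a group away from its median by $|r_j|$ increases its loss by at least $|r_j|$. The loss of any other group differs from $|r_j|$ by at most its total absolute noise. Hence
$$\|\xi-u\|_1\ge\mathcal L_0+\|r\|_1-E,$$
and $\|\xi-u\|_1\le\mathcal L_0+\|r\|_1+E$ if $r$ vanishes on the type (a) columns.

Let $p$ and $\bar p$ be the lower and upper corners of $Q^*$. Let $\varsigma\in\{\pm1\}^n$ be the sign vector of a closed orthant containing $Q^*$. Define the affine function
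$$\ell(v)=\varsigma'v+\eta\big[(p+\bar p)'v-p'\bar p\big]+1.$$
Then
$$\pi(v)-\ell(v)=(\|v\|_1-\varsigma'v)+\eta\sum_i(v_i-p_i)(v_i-\bar p_i),\tag{12}$$
so $\ell=\pi$ at the vertices of $Q^*$.

Write $x=\sum_va_vv$ as a convex combination of these vertices. Give the column of each vertex $v$ the coefficient $sa_vw(v)$, give the column $e_{Q^*}$ the coefficient $-sn$, and give all other columns the coefficient zero. This vector is feasible, and its $\ell_1$ norm is $s\sum_va_v\pi(v)=s\ell(x)$. Every $u$ in the statement of the lemma therefore has
$$\|r\|_1\le s\ell(x)+2E+1\le s\ell(x)+17kM.\tag{13}$$

*Step 4: a dual certificate.* Write $\ell(v)=\zeta_0+\sum_i\zeta_iv_i$. The choice of $\eta$ gives $|\zeta_i|\le4/3$ for $0\le i\le n$. In particular, $\ell$ varies by at most $2n$ on any box.

Let $v$ be a vertex of a box $Q\in\mathcal Q$ other than $Q^*$. All products in (12) are nonnegative, and at least one is at least $\gamma$. Hence $\ell(v)\le\pi(v)-\eta\gamma$. Also $\eta|(p+\bar p)'v-p'\bar p|\le1$, which gives $-\ell(v)\le\|v\|_1\le\pi(v)-1$.

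For each $Q\in\mathcal Q$, set $\zeta_Q=-1$ if $\ell\ge0$ at some vertex of $Q$, and $\zeta_Q=1$ otherwise. At a vertex of $Q\ne Q^*$, the two cases give, respectively,
$$-3n\le\ell(v)-n\le w(v)-\eta\gamma,\qquad -w(v)+1\le\ell(v)+n\le n.$$
In both cases, $|\ell(v)+n\zeta_Q|\le w(v)-\eta\gamma\le(1-\theta)w(v)$. At a vertex of $Q^*$, we have $\ell(v)+n\zeta_{Q^*}=w(v)$.

Thus all entries of $A'\zeta$ have absolute value at most $1$. Their absolute value is at most $1-\theta$ on the type (a) columns and on the type (b) columns of boxes other than $Q^*$. Let $W$ be the sum of $|r_j|$ over these two classes of columns. Then
$$s\ell(x)=\zeta'Ar\le\|r\|_1-\theta W.$$
By (13), $W\le17kM/\theta\le s/2$.

*Step 5: one large coordinate.* Row $0$ of $Ar=s(1,x,0)$ gives $\sum_vr_v/w(v)\ge s-W\ge s/2$, where the sum is over the vertices of $Q^*$. Row $Q^*$ then shows that the column $j$ equal to $e_{Q^*}$ has
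$$t_j=-r_j=n\sum_vr_v/w(v)\ge ns/2.$$
Its $k$ observations have fitted value $t_j/k$. Hence
$$\|u\|_2^2\ge\frac{n^2s^2}{4k}\ge\frac{n^2b}{6400k^2}\ge\frac{c\,nN_0}{k^2}.\qquad∎$$

### A.9 Proof of Theorem 4.2

Take $n=\lfloor c\log d\rfloor$, with $c$ small enough that $N_0\le\sqrt d$. Put $d_0=\dim V_0$ and $B=\lfloor(d-1)/d_0\rfloor$. Then $BN_0\ge Bd_0\ge d/2$ and $B\ge\sqrt d/2$.

Let $V$ be the direct sum, on disjoint sets of coordinates, of $B$ copies of $V_0$ and $d-Bd_0\ge1$ copies of the line of constant vectors in $\mathbb R^k$. This uses at most $2kd$ coordinates. Append zero coordinates to reach $N$.

Take $X=\sqrt N\,O$, where $O:\mathbb R^d\to V$ is any linear isometry. Each nonzero row occurs at least $k$ times, so its leverage is at most $1/k$.

By Hoeffding's inequality, with probability at least $1-e^{-c\sqrt d}$, the event of Lemma 4.1 occurs in at least $B/400$ blocks. In that case, every $u\in V$ whose loss is within $1$ of optimal on each copy of $V_0$ satisfies
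$$\|u\|_2^2\ge\frac B{400}\cdot\frac{c\,nN_0}{k^2}\ge R^2,\qquad R^2:=\frac{c\,d\log d}{k^2}.\tag{14}$$
This includes every LAD fit. ∎

### A.10 Proof of Theorem 4.3

The function $\psi(\beta)=\|(-\beta,1)\|_*$ is convex. It is differentiable almost everywhere, and the boundary of its set of minimizers has measure zero. Thus, for almost every $\beta^*$, either $\psi$ is constant near $\beta^*$, or it has a nonzero gradient $a$ at $\beta^*$.

Use the subspace $V$ of A.9. We work on the event of (14), intersected with $\{\|\xi\|_1\le2N\}$. The latter fails with probability at most $e^{-N/2}$. On the intersection, every LAD fit has Euclidean norm at most $4N$.

Suppose first that the gradient $a$ is nonzero. Let $e$ be a unit vector spanning one of the one-dimensional summands of $V$, so that $\|e\|_1=\sqrt k$. Choose $O$ with $Oa=\|a\|_2\,e$. Substitute $\beta=\beta^*+\sigma O'u/\sqrt N$ in (1). Up to a positive factor and an additive constant, the objective becomes
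$$\|\xi-u\|_1+\tau\Psi_\sigma(u),\qquad\tau=\epsilon\sqrt N\|a\|_2,\qquad\Psi_\sigma(u)=\frac{\sqrt N\,[\psi(\beta)-\psi(\beta^*)]}{\sigma\|a\|_2}.$$
As $\sigma\to0$, $\Psi_\sigma(u)\to e'u$ uniformly on bounded sets. Choose $\sigma_0$ so that, for $\sigma\le\sigma_0$, every $u\in V$ with $\|u\|_2\le R+4N$ is feasible and satisfies
$$|\Psi_\sigma(u)-e'u|\le\frac1{4\sqrt k}.$$
This choice does not depend on $\epsilon$.

Assume that, for some $\epsilon$, a minimizer $u$ has $\|u\|_2<R$. Comparing $u$ with $u-e$ gives $0\le\sqrt k-\tau/2$, so $\tau\le2\sqrt k$.

Now let $\tilde u\in V$ agree with $u$ on the support of $e$, and with a LAD fit elsewhere. Then $e'\tilde u=e'u$ and $\|\tilde u\|_2\le R+4N$. Comparing $u$ with $\tilde u$ gives
$$\|\xi-u\|_1\le\|\xi-\tilde u\|_1+\frac{\tau}{2\sqrt k}\le\|\xi-\tilde u\|_1+1.$$
Thus $u$ is within $1$ of optimal on each copy of $V_0$. By (14), $\|u\|_2\ge R$, a contradiction.

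If $\psi$ is constant near $\beta^*$, take any $O$. For small $\sigma$, the same ball is feasible and the penalty is constant on it. A minimizer with $\|u\|_2<R$ would then be a LAD fit, which again contradicts (14). ∎
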